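\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\girth}{\mathrm{girth}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\eqdf}{\triangleq}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{Between Paths and Trees: A Trichotomy and a Hierarchy for LP-Decoding of Protograph LDPC Codes at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deviations that are paths yield inverse polynomial bounds on the word error probability of linear-programming (LP) decoding. Deviations that are exponentially growing trees yield bounds of the form $\exp(-N^c)$, where $N$ is the code length. This paper asks which decay rates lie in between.

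We consider the covers of a fixed base graph with single parity-check local codes and variable degrees at least two, over the binary symmetric or Gaussian channel with sufficiently small constant noise. We prove that the best word error probability is either $N^{-\Theta(1)}$, or at most $\exp(-N^{\Omega(1)})$, or between $\exp(-e^{O((\ln N)^{k/(k+1)})})$ and $\exp(-e^{\Omega(\sqrt{\ln N})})$ for some integer $k$. A finite test on the base graph decides the case. The intermediate case is caused by deviations of polynomial growth, and it contains an infinite hierarchy: for every $m\geq1$ there is a base graph of even Tanner codes of positive rate whose best word error probability is $\exp(-e^{\Theta((\ln N)^{m/(m+1)})})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-programming (LP) decoding~\cite{FK04,FWK05} is often analyzed by decomposing pseudocodewords into local structures called deviations. Deviations that are trees bound the word error probability by $\exp(-N^c)$ for regular low-density parity-check (LDPC) codes of left degree at least three and logarithmic girth~\cite{KV06,ADS09,HE11}. Even and Halabi~\cite{EH12} showed that deviations that are paths give the bound $N^{-c}$ for even Tanner codes of logarithmic girth, including irregular ones.

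A path of height $h$ has about $h$ nodes, whereas these trees have exponentially many. Irregular Tanner graphs offer a third possibility. A path from which further paths hang, nested $k$ deep, is a tree with about $h^k$ nodes. Do such deviations produce error rates of their own? And for which graphs is the inverse polynomial bound the truth?

We study these questions for protograph codes, namely, codes whose Tanner graphs cover a fixed base graph $H$. We assume that the local codes are single parity-check codes and that every variable node has degree at least two. The channel is the binary symmetric channel (BSC) or the binary-input additive white Gaussian noise (BI-AWGN) channel. Our lower bounds on the error probability hold for every cover and every positive noise level. Our upper bounds hold for suitably chosen covers and for noise below a constant that depends on $H$.

The first result is a trichotomy (Theorem~\ref{thm:trichotomy}). The inverse polynomial bound is the truth exactly when the variable nodes of degree two span a connected subgraph of $H$ with two cycles. In every other case, the error probability $\exp(-e^{\Omega(\sqrt{\ln N})})$ is attainable. The error probability $\exp(-N^{\Omega(1)})$ is attainable exactly when $H$ has no \emph{thin} stopping set. Roughly, this is a stopping set that supports deviations of growth $h^k$. If $H$ has one, then no cover does better than $\exp(-e^{O((\ln N)^{k/(k+1)})})$. There are therefore two gaps. For example, neither $\exp(-(\ln N)^2)$ nor $\exp(-N^{1/\ln\ln N})$ is the optimal decay rate of any base graph.

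The second result is a hierarchy (Theorem~\ref{thm:hierarchy}). Each of the exponents $\frac12,\frac23,\frac34,\ldots$ is the exact exponent of $\ln N$ for some base graph of even Tanner codes. In particular, neither gap can be widened by changing this exponent. Tail-biting repeat multiple-accumulate codes with repetition factor at least three realize the same hierarchy, one level per accumulator.

The closest earlier classification is by Pradhan \emph{et al.}~\cite{PTS16}, for belief propagation. They relate block error probability $\exp(-N^c)$ to the absence of cycles of degree-two nodes in the base graph. For LP-decoding, base graphs that have such cycles occur in all three of our cases. It is also known that too many degree-two nodes force a logarithmic minimum distance~\cite{OTA07}, and our inverse polynomial lower bound is this argument. Vontobel and Koetter~\cite{VK05} bounded the minimum AWGN pseudo-weight of regular LDPC codes by $N^c$ with $c<1$. For repeat-accumulate codes, the LP error bounds in~\cite{FK04,GB11,EH12} are inverse polynomial. We do not know of earlier work on the two gaps or on the hierarchy.

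\medskip\noindent
The proofs consist of four steps.
\begin{enumerate}
\item A thin stopping set yields a potential function that bounds every dual witness, in the sense of~\cite{FMSSW07}. It follows that flipping the bits along one short path defeats the decoder.
\item If there is no thin stopping set, then in explicit covers of the type introduced by Margulis~\cite{Mar82} every pseudocodeword has polynomial weight.
\item If $H$ consists of $m$ layers, then in suitable partly random covers every pseudocodeword has weight $\exp(\Omega((\ln N)^{m/(m+1)}))$.
\item A decomposition into closed paths, combined with concentration of measure, turns these weight bounds into error bounds.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:growth} contains steps 1--3. Section~\ref{sec:bounds} contains step 4 and the two main theorems. Section~\ref{sec:discussion} treats accumulator-based and punctured codes, and Section~\ref{sec:conclusions} lists what remains open.

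\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph terminology.}
A path may repeat nodes and edges. It is \emph{backtrackless} if consecutive edges are distinct. A \emph{cycle} is always simple, and two parallel edges form a cycle. Every closed backtrackless path contains a cycle.

\paragraph{Base graphs and covers.}
A \emph{base graph} $H=(\calV\cup\calJ,E)$ is a finite bipartite multigraph with variable nodes $\calV$ and check nodes $\calJ$, in which every variable node has degree at least two. Let $\Delta$ denote its maximum degree. Let $H_2$ denote the subgraph formed by the edges at variable nodes of degree two.

An \emph{$n$-cover} $G$ of $H$ has $n$ copies of each node, and each edge of $H$ is replaced by a perfect matching between the copies of its endpoints. We consider covers without parallel edges. The \emph{length} of $G$ is $N\eqdf n|\calV|$, and its code has one parity check per check node. If all variable degrees are even, then this is an \emph{even Tanner code}~\cite{EH12}.

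For an edge $e$, let $v(e)$ denote its variable node. Let $E_v(e)$ and $E_c(e)$ denote the sets of \emph{other} edges at its variable node and at its check node, respectively. A function on the edges of $H$ is also regarded as a function on the edges of $G$. Implicit constants may depend on $H$ and on the channel.

\paragraph{LP-decoding.}
The \emph{fundamental cone} $\calK(G)$ consists of the nonnegative vectors $\omega$, indexed by variable nodes, such that
\begin{equation}\label{eq:cone}
\omega_{v(e)}\leq\sum_{f\in E_c(e)}\omega_{v(f)}\qquad\text{for every edge } e.
\end{equation}
Decoding fails if the transmitted codeword is not the unique LP optimum. By symmetry one may assume that $0^N$ is transmitted, and then the word error probability is~\cite{FWK05,VK05}
\[
P_w(G)=\Pr\big\{\exists\,\omega\in\calK(G)\setminus\{0\}:\ \langle\lambda,\omega\rangle\leq0\big\}.
\]
Here the scaled log-likelihood ratios $\lambda_v$ are independent. In the BSC with crossover probability $p\in(0,\frac12)$, we have $\lambda_v=-1$ with probability $p$ and $\lambda_v=1$ otherwise. In the BI-AWGN channel, $\lambda_v$ is Gaussian with mean $1$ and variance $\sigma^2>0$. We refer to $p$ or $\sigma$ as the \emph{noise level}. The minimum \emph{max-fractional weight} is
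\[
W(G)\eqdf\min\big\{\|\omega\|_1/\|\omega\|_\infty:\ \omega\in\calK(G)\setminus\{0\}\big\},
\]
with $W(G)=\infty$ if the cone is trivial. Every pattern of fewer than $W(G)/2$ bit flips is corrected.

\section{Deviations of Polynomial Growth}\label{sec:growth}

A skinny tree~\cite{Wib96,ADS09} continues along one edge at a check node and along all edges at a variable node. We consider skinny trees in which the choice at a check node depends only on the edge of $H$ by which it is entered.

For $S\subseteq\calV$, let $H_S$ denote the subgraph formed by the edges at nodes of $S$, and let $G_S$ denote its preimage in a cover $G$. A nonempty set $S$ is a \emph{stopping set} if every check node of $H_S$ has degree at least two in $H_S$. Until the end of Section~\ref{subsec:nothin}, the sets $E_c(e)$ are taken within $H_S$ or $G_S$, unless stated otherwise.

\begin{definition}[routing]
A \emph{routing} $\rho$ of a stopping set $S$ selects an edge $\rho(e)\in E_c(e)$ for every edge $e$ of $H_S$. The digraph $D_\rho$ has the edges of $H_S$ as vertices, and an arc $e\to f$ for every $f\in E_v(\rho(e))$. The routing has \emph{order} $k$ if every strongly connected component of $D_\rho$ that contains an arc is a directed cycle (possibly a loop), and $k$ is the largest number of these cycles that one directed path visits.
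\end{definition}

\noindent
Every vertex of $D_\rho$ has an outgoing arc, so $k\geq1$. The largest tree of height $h$ that follows a routing of order $k$ has $\Theta(h^k)$ nodes.

\begin{definition}[thin stopping set]\label{def:thin}
A stopping set $S$ is \emph{thin of order $k$} if (1)~it has a routing of order $k$, and (2)~every cycle of $H_S$ contains a check node whose degree in $H_S$ is at least three.
\end{definition}

\subsection{A Thin Stopping Set Implies a Short Uncorrectable Path}\label{subsec:thin}

Fix a thin stopping set $S$ of order $k$ and an integer $r\geq1$. We first construct edge weights (Lemma~\ref{lem:weights}). These define a potential that bounds dual witnesses (Lemma~\ref{lem:potential}), and Theorem~\ref{thm:path} follows.

\begin{lemma}\label{lem:weights}
There are positive weights $w(e)$ on the edges of $H_S$ such that, with $\hat w(e)\eqdf2+\sum_{f\in E_v(e)}w(f)$,
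\begin{equation}\label{eq:weights}
w(e)^{-r}\leq\sum_{f\in E_c(e)}\hat w(f)^{-r}\qquad\text{for every edge }e.
\end{equation}
All the values $w(e)$ and $\hat w(e)$ are at most $R=\exp(O(r^k))$.
\end{lemma}

\begin{proof}
The \emph{level} $\ell(e)\in\{1,\ldots,k\}$ is the largest number of cycles of $D_\rho$ visited by a directed path that starts at $e$. \emph{Mark} $e$ if it lies on a cycle of $D_\rho$ and $|E_c(e)|\geq2$. A cycle $e_1\to e_2\to\cdots$ of $D_\rho$ traces the closed backtrackless path $e_1,\rho(e_1),e_2,\rho(e_2),\ldots$ in $H_S$. By Definition~\ref{def:thin}(2), some $e_i$ is marked.

Given numbers $1=R_0\leq R_1\leq\cdots\leq R_k$, define
\[
w(e)\eqdf\begin{cases}R_{\ell(e)}&\text{if $e$ is marked,}\\ \hat w(\rho(e))=2+\sum_{e\to f}w(f)&\text{otherwise.}\end{cases}
\]
The recursion terminates because every cycle of $D_\rho$ contains a marked edge. Unmarked edges satisfy~\eqref{eq:weights} by definition.

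Unrolling the recursion expresses $w(e)$ as a sum of boundedly many terms, each equal to $2$ or to some $R_j$ with $j\leq\ell(e)$. Now let $e$ be marked and of level $j$, and unroll $\hat w(\rho(e))$ along the cycle of $e$. The next marked edge on this cycle, possibly $e$ itself, contributes $R_j$ once. Every arc that leaves the cycle leads to a level below $j$. Hence there is a constant $A\geq2$, independent of $r$ and of the $R_j$, such that
\[
\hat w(\rho(e))\leq R_j+AR_{j-1},\qquad\text{and}\qquad w(f),\hat w(f)\leq AR_k\ \text{ for all }f.
\]
The set $E_c(e)$ contains an edge besides $\rho(e)$. Using $(1+x)^{-r}\geq1-rx$, we obtain
\begin{equation}\label{eq:marked}
w(e)^r\sum_{f\in E_c(e)}\hat w(f)^{-r}\geq1-\frac{rAR_{j-1}}{R_j}+\Big(\frac{R_j}{AR_k}\Big)^r.
\end{equation}
Choose $d_k\eqdf0$, $d_{j-1}\eqdf(r+1)(d_j+\ln A+1)$, and $R_j\eqdf\exp(d_0-d_j)$. Then
\[
\frac{rAR_{j-1}}{R_j}=r\exp(-r-1)\cdot\Big(\frac{R_j}{AR_k}\Big)^r,
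\]
so the right-hand side of~\eqref{eq:marked} is at least one. Finally, $d_0=O(r^k)$, and we take $R\eqdf AR_k$.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $G$ be a cover of length $N$. Suppose that real numbers $\theta_e$ on the edges of $G_S$ satisfy $\theta_e+\theta_f\geq0$ whenever $f\in E_c(e)$, and $\sum_{e:v(e)=v}\theta_e\leq1$ for every variable node $v$. Then $\theta_e\geq-RN^{1/(r+1)}$ for every $e$.
\end{lemma}

\begin{proof}
Let $\theta_e^+\eqdf\max\{\theta_e,0\}$ and $\theta_e^-\eqdf\max\{-\theta_e,0\}$, and define
\[
\Phi\eqdf\sum_e\frac{(\theta_e^-)^{r+1}}{w(e)^r},\qquad\Psi\eqdf\sum_e\frac{(\theta_e^+)^{r+1}}{\hat w(e)^r}.
\]
At a check node at most one edge $e$ is negative, and then $\theta_f^+\geq\theta_e^-$ for all $f\in E_c(e)$. By~\eqref{eq:weights}, summing over the check nodes gives $\Phi\leq\Psi$.

Let $\Phi_v$ and $\Psi_v$ denote the contributions of the edges at a variable node $v$. Suppose that $\Psi_v>0$. Let $F$ be the set of negative edges at $v$, and let $b\eqdf1+\sum_{f\in F}w(f)$. Every positive edge $e$ at $v$ satisfies $b+1\leq\hat w(e)\leq R$, and the positive values at $v$ sum to at most $1+\sum_{f\in F}\theta_f^-$. Therefore,
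\[
\Psi_v\leq\frac{\big(1+\sum_{f\in F}\theta_f^-\big)^{r+1}}{(b+1)^r}\leq\frac{b^r(1+\Phi_v)}{(b+1)^r}\leq\Big(1-\frac1R\Big)(1+\Phi_v),
\]
where the second step is H\"older's inequality. The resulting bound also holds if $\Psi_v=0$. Summing over $v$ gives $\Phi\leq(1-1/R)(N+\Phi)$, so $\Phi\leq RN$. Hence $(\theta_e^-)^{r+1}\leq R^{r+1}N$.
\end{proof}

\begin{theorem}[uncorrectable path]\label{thm:path}
Suppose that $H$ has a thin stopping set of order $k$. There is an integer $L=\exp(O((\ln N)^{k/(k+1)}))$ with the following property. For every cover $G$ of length $N$ and every integer $\Lambda\geq1$, there is a path with at most $\Lambda L$ variable nodes, all of degree two, such that LP-decoding fails whenever $\lambda_v\leq-1$ on the path and $\lambda_v\leq\Lambda$ everywhere.
\end{theorem}

\begin{proof}
Take $r\eqdf\lceil(\ln N)^{1/(k+1)}\rceil$ and $L\eqdf\lfloor2RN^{1/(r+1)}\rfloor+1$. No arc leaves a cycle of level one in $D_\rho$. Such a cycle therefore traces a closed backtrackless path whose variable nodes all have degree two. Repeating and lifting it, we obtain a backtrackless path in $G_S$ that starts and ends at check nodes and makes exactly $\Lambda L$ visits to variable nodes.

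Let $\lambda$ be as in the statement, and assume that $\langle\lambda,\omega\rangle\geq0$ on $\calK(G)$. Farkas' lemma provides multipliers $y_e\geq0$ for~\eqref{eq:cone} such that
\[
\sum_{e:v(e)=v}\theta_e\leq\lambda_v\ \text{ for all }v,\qquad\text{where }\theta_e\eqdf-y_e+\sum_{f\in E_c(e)}y_f
\]
and $E_c(e)$ is taken in $G$. For distinct edges $e,f$ at a check node, $\theta_e+\theta_f$ is twice the sum of the remaining multipliers there, so it is nonnegative. Thus Lemma~\ref{lem:potential} applies to the restriction of $\theta/\Lambda$ to $G_S$.

Sum $\theta$ along the path. Grouping the edges at variable nodes shows that the sum is at most $-\Lambda L$. Grouping them at check nodes leaves only the first and last edges, so the sum is at least $-2\Lambda RN^{1/(r+1)}$. This contradicts the choice of $L$.
\end{proof}

\subsection{No Thin Stopping Set Implies Polynomial Weight}\label{subsec:nothin}

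We need covers of logarithmic girth in which each cycle of $H$ lifts to very long cycles. We use the construction of Margulis~\cite{Mar82} with a prime power modulus.

\begin{lemma}\label{lem:explicit}
Every base graph $H$ has $27^{j-1}$-covers $G_j$, for all large $j$, such that $\girth(G_j)=\Omega(\ln N)$ and the preimage of every cycle of $H$ consists of cycles of length $\Omega(N^{1/3})$.
\end{lemma}

\begin{proof}
The matrices $\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\3&1\end{smallmatrix}\right)$ generate a free group of rank two. It contains elements $g_e$, $e\in E$, that freely generate a subgroup. The kernel $\Gamma_j$ of $\mathrm{SL}_2(\Z/3^j)\to\mathrm{SL}_2(\Z/3)$ has order $27^{j-1}$. For each edge $e=(a,c)$ of $H$ and each $g\in\Gamma_j$, join $(a,g)$ to $(c,gg_e)$.

A closed backtrackless path of length $\ell$ in $H$ spells a nontrivial reduced word. Its value is an integer matrix $M\neq I$ with entries of size $2^{O(\ell)}$. A lift of the path is closed only if $M\equiv I\pmod{3^j}$, which forces $\ell=\Omega(j)$.

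For a fixed cycle of $H$, write $M=I+3^iX$ with $i\geq1$ and $X\not\equiv0\pmod3$. Then $M^3=I+3^{i+1}X'$ with $X'\equiv X\pmod 3$. So $M$ has order $3^{j-i}$ modulo $3^j$, and each lift of the cycle closes only after $3^{j-i}=\Omega(N^{1/3})$ turns.
\end{proof}

\begin{theorem}\label{thm:polynomial}
If $H$ has no thin stopping set, then $W(G_j)\geq N^{\Omega(1)}$.
\end{theorem}

\begin{proof}
Otherwise, along a subsequence of $j$, there are $\omega\in\calK(G_j)$ with $\|\omega\|_1=1$ and $\|\omega\|_\infty=N^{-o(1)}$. For $a\in\calV$, let $\mu_a$ be the largest value of $\omega$ on a copy of $a$. Pass to a subsequence along which every ratio $\ln\mu_a/\ln N$ converges in $[-\infty,0]$. Let $S$ be the nonempty set of nodes for which the limit is zero. There is a constant $c\in(0,\frac13)$ such that eventually $\mu_a\leq\eta\eqdf N^{-c}$ for all $a\notin S$. By~\eqref{eq:cone}, every edge $e$ of $G_S$ satisfies
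\begin{equation}\label{eq:approx}
\omega_{v(e)}\leq\Delta\eta+\sum_{f\in E_c(e)}\omega_{v(f)}.
\end{equation}
We show that $S$ is thin. It is a stopping set, since $E_c(e)=\emptyset$ would imply $\mu_a\leq\Delta\eta$ for some $a\in S$.

Suppose that all check nodes on some cycle of $H_S$ have degree two in $H_S$. By~\eqref{eq:approx}, consecutive values along a lift of this cycle differ by at most $\Delta\eta$. By Lemma~\ref{lem:explicit}, any $\lceil\eta^{-1/2}\rceil$ consecutive variable nodes on the lift are distinct, so one of them has value at most $\eta^{1/2}$. Hence all values on all lifts are $O(\eta^{1/2})$, contrary to the definition of $S$. This proves condition~(2).

To find a routing, define a map on positive functions $z$ on the edges of $H_S$ by
\[
F(z)(e)\eqdf\min_{f\in E_c(e)}\sum_{g\in E_v(f)}z(g).
\]
It is monotone and positively homogeneous. Let $z_0\equiv1$ and $z_{h+1}\eqdf F(z_h)$, so that $1\leq z_h\leq\Delta^h$. On the edges of $G_S$, define $T_0(e)\eqdf\omega_{v(e)}$ and $T_{h+1}(e)\eqdf\sum_{f\in E_c(e)}\sum_{g\in E_v(f)}T_h(g)$. We claim that
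\begin{equation}\label{eq:tree}
T_h(e)\geq z_h(e)\,\omega_{v(e)}-\Delta^{3h}\eta.
\end{equation}
Indeed, by induction and~\eqref{eq:approx},
\[
T_{h+1}(e)\geq z_{h+1}(e)\sum_{f\in E_c(e)}\omega_{v(f)}-\Delta^{3h+2}\eta\geq z_{h+1}(e)\,\omega_{v(e)}-(\Delta^{h+2}+\Delta^{3h+2})\eta,
\]
and $\Delta^{h+2}+\Delta^{3h+2}\leq\Delta^{3h+3}$.

Take $h=\lfloor c'\ln N\rfloor$, where $c'>0$ is so small that $\girth(G_j)>4h+2$ and $\Delta^{3h}\eta\leq1$. Then $T_h(e)$ is a sum of values $\omega_{v(g)}$ over distinct edges $g$, so $T_h(e)\leq\Delta$. For each edge of $H_S$, apply~\eqref{eq:tree} to the copy that maximizes $\omega_{v(e)}$. This gives $z_h\leq N^{o(1)}=\exp(o(h))$.

Thus, for every $\gamma>1$ there is an $h\geq1$ with $z_h\leq\gamma^hz_0$. The pointwise minimum $z\eqdf\min_{0\leq i<h}\gamma^{-i}z_i$ satisfies
\[
F(z)\leq\min_{0\leq i<h}\gamma^{-i}z_{i+1}\leq\gamma z.
\]
If $\rho$ attains the minima in $F(z)$, then the adjacency matrix of $D_\rho$ has spectral radius at most $\gamma$. There are finitely many routings, so one of them has spectral radius at most one. A strongly connected digraph that contains an arc and is not a cycle has spectral radius greater than one. This proves condition~(1), so $S$ is thin, a contradiction.
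\end{proof}

\subsection{A Layering Implies Intermediate Weight}\label{subsec:layers}

We now prove a lower bound on $W$ with the same exponent as in Theorem~\ref{thm:path}. We choose a sparse cover (Lemma~\ref{lem:sparse}), derive a recursion between the layers of a pseudocodeword (Lemma~\ref{lem:recursion}), and solve it (Theorem~\ref{thm:layers}).

\begin{definition}[layering]
A \emph{layering of depth} $m\geq1$ consists of partitions $\calV=\calV_0\cup\cdots\cup\calV_m$ and $\calJ=\calJ_1\cup\cdots\cup\calJ_m$, with empty parts allowed, such that:
\begin{enumerate}
\item Every node of $\calV_0$ has at least three edges, all of them to $\calJ_1$.
\item For $t\geq1$, every node of $\calV_t$ has exactly two edges to $\calJ_t$. If $t<m$, it also has at least one edge to $\calJ_{t+1}$. It has no other edges.
\item For $t\geq1$, each component of the subgraph induced by $\calV_t\cup\calJ_t$ has at most one cycle.
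\end{enumerate}
This subgraph is \emph{layer $t$}, and $\calV_0$ is layer $0$. Edges between different layers are called \emph{ports}.
\end{definition}

Covers inherit layerings. After replacing $H$ by a fixed cover, we may therefore assume that $H$ has no parallel edges. On each cycle within a layer, choose one variable node, called a \emph{link}, and one of its two edges on the cycle.

Define a random $n$-cover whose nodes $(a,i)$ have \emph{indices} $i\in\Z_n$. The chosen edge $(a,c)$ of a link $a$ joins $(a,i)$ to $(c,i+1)$. All other edges within layers preserve the index. The ports are lifted by independent uniformly random permutations. Thus each cycle within a layer lifts to a single long cycle. Copies of links and ports are again called links and ports.

A \emph{block} of layer $t\geq1$ consists of all nodes of that layer whose indices lie in a cyclic interval $I\subsetneq\Z_n$. Its \emph{length} is $|I|$. A block of layer $0$ is a single node and has length one.

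\begin{lemma}\label{lem:sparse}
There is a constant $\kappa$ such that, for all large $n$, some cover $G$ of this form satisfies:
\begin{enumerate}
\item The union of any $b\leq\sqrt n$ disjoint blocks of length at most $n^{1/100}$ contains both endpoints of at most $8b/7$ ports.
\item For every $\ell$, there are at most $\kappa^\ell$ cycles of length $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $q\leq n/2$ distinct prescribed pairs of nodes are all ports with probability at most $(2/n)^q$. Let $U\eqdf n^{1/100}$ and $q\eqdf\lfloor8b/7\rfloor+1$. There are $O(nU)$ blocks of length at most $U$, and $b$ of them contain $O(b^2U^2)$ pairs of nodes. For a suitable constant $C$, the probability that~(1) fails for a given $b$ is at most
\[
\Big(\frac{CnU}{b}\Big)^b\Big(\frac{CbU^2}{n}\Big)^{q}\leq\Big(C^{15/7}U^{23/7}(b/n)^{1/7}\Big)^b\leq n^{-b/30}.
\]
The sum over $b$ tends to zero.

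A cycle of length $\ell\leq\ln N$ uses some number $q\geq1$ of ports. It is determined by its projection to $H$ and by the initial index of each of its $q$ segments between ports. Hence the expected number of such cycles is at most $|\calV|(2\Delta)^\ell$. By Markov's inequality, with probability at least $\frac12$ there are at most $|\calV|(8\Delta)^\ell$ of them for every $\ell\leq\ln N$. For $\ell>\ln N$, there are at most $N\Delta^\ell\leq(3\Delta)^\ell$ cycles.
\end{proof}

Fix such a cover and a vector $\omega\in\calK(G)$ with $\|\omega\|_1=1$. The \emph{value} of a port $e$ is $\omega_{v(e)}$. For a block $B$, let $\omega(B)$ and $y(B)$ denote the sum and the maximum of $\omega$ over its variable nodes. For a block of layer $t\geq1$ with interval $I=[i_0,i_1]$, we use two more quantities. Let $\inp(B)$ be the total value of the ports that \emph{enter} $B$, i.e., end at its check nodes. Let $\partial(B)$ be the total value of the links of layer $t$ with index $i_0-1$ or $i_1$.

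\begin{lemma}\label{lem:block}
Let $B$ be a block of layer $t\geq1$ with interval $I$. Then
\begin{align}
2\omega_{v(e)}&\leq\inp(B)+\partial(B)\quad\text{for every port $e$ that enters $B$},\label{eq:B1}\\
y(B)&\leq\omega(B)/|I|+\inp(B).\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
The block induces a forest. Apply~\eqref{eq:cone} at $e$, and then repeatedly in the direction away from $e$ in this forest. The expansion ends at other entering ports and at links counted in $\partial(B)$, each reached at most once. This proves~\eqref{eq:B1}.

Let $v$ be a variable node of $B$. If $v$ is not on a long cycle of its layer, then one of its two sides in the layer is a tree contained in $B$. Expanding~\eqref{eq:cone} into this tree gives $\omega_v\leq\inp(B)$. If $v$ is on a long cycle, then this cycle has a link $u_i$ for each $i\in I$, joined to $v$ by a path in $B$. Expanding along this path and the trees that hang from it gives $\omega_v\leq\omega_{u_i}+\inp(B)$. Averaging over $i$ proves~\eqref{eq:B2}.
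\end{proof}

Let $M_t(s)$ denote the largest total value of at most $s$ variable nodes in layer $t$.

\begin{lemma}\label{lem:recursion}
Let $K_1\leq\cdots\leq K_m\leq\frac12n^{1/100}$ be integers, where $K_1$ exceeds a sufficiently large constant. Let $0\leq t<m$, let $1\leq s\leq n^{1/4}$ be an integer, and let $s'\eqdf sK_{t+1}^3$. Then
\begin{align}
M_0(s)&\leq\frac89M_0(s')+\frac{1}{K_1}M_1(s')&&\text{if }t=0,\label{eq:rec0}\\
M_t(s)&\leq\frac{3}{K_t}M_t(s')+3\Delta M_{t-1}(s')+\frac{2}{K_{t+1}}M_{t+1}(s')&&\text{if }t\geq1.\label{eq:rect}
\end{align}
\end{lemma}

\begin{proof}
Let $T$ be a set of nodes that attains $M_t(s)$, and write $K\eqdf K_{t+1}$. Partition $\Z_n$ into intervals with lengths in $[K,2K]$, and rotate the partition uniformly at random. Let $\calB$ be the set of resulting blocks of layer $t+1$ that are entered by a port from $T$. Then $|\calB|\leq\Delta s$.

The links counted in $\sum_{B\in\calB}\partial(B)$ have indices within $2K$ of the index of a check node adjacent to $T$. They thus belong to a set of $O(sK)\leq s'$ nodes that does not depend on the rotation. Each is counted with probability at most $1/K$, and at most twice. We may therefore fix a rotation for which
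\begin{equation}\label{eq:boundary}
\sum_{B\in\calB}\partial(B)\leq\frac2KM_{t+1}(s').
\end{equation}

Partition layer $t$ into blocks with lengths in $[K_t,2K_t]$, or into single nodes if $t=0$. Let $\calA$ be the set of these blocks that send a port into a block of $\calB$. Then $|\calA|+|\calB|=O(sK)\leq\sqrt n$.

For $\tau>0$, let $q_B(\tau)$ be the number of ports of value greater than $\tau$ that enter $B$. Let $x(\tau)\eqdf\sum_{B\in\calB}\max\{q_B(\tau)-1,0\}$. Let $b(\tau)\leq x(\tau)$ count the blocks $B\in\calB$ with $q_B(\tau)\geq2$, and let $a(\tau)$ count the blocks $A\in\calA$ with $y(A)>\tau$. These $a+b$ blocks contain both endpoints of at least $x+b$ ports. By Lemma~\ref{lem:sparse}, $x+b\leq\frac87(a+b)$, and hence $x\leq\frac43a$.

The integral of $\max\{q_B(\tau)-1,0\}$ over $\tau$ equals $\inp(B)$ minus the largest value of an entering port. By~\eqref{eq:B1}, it is at least $\frac12(\inp(B)-\partial(B))$. Integrating $x\leq\frac43a$ and using~\eqref{eq:boundary}, we get
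\[
\sum_{B\in\calB}\inp(B)\leq\frac83\sum_{A\in\calA}y(A)+\frac2KM_{t+1}(s').
\]
If $t=0$, the left-hand side is at least $3M_0(s)$, and $\sum_Ay(A)\leq M_0(s')$. This proves~\eqref{eq:rec0}. If $t\geq1$, the left-hand side is at least $M_t(s)$. The blocks of $\calA$ have $O(sKK_t)\leq s'$ nodes and entering ports in total. Hence~\eqref{eq:B2} gives $\sum_Ay(A)\leq M_t(s')/K_t+\Delta M_{t-1}(s')$, which proves~\eqref{eq:rect}.
\end{proof}

\begin{theorem}\label{thm:layers}
If $H$ has a layering of depth $m$, then the covers of Lemma~\ref{lem:sparse} satisfy
\[
W(G)\geq\exp\big(\Omega((\ln N)^{m/(m+1)})\big).
\]
\end{theorem}

\begin{proof}
Set
\[
P\eqdf\Big(\frac{\ln n}{120}\Big)^{1/(m+1)},\qquad K_t\eqdf\lceil\exp(P^t)\rceil,\qquad\epsilon\eqdf\frac1{30P},\qquad Q_t\eqdf\prod_{j=t+1}^mK_j^{1/2}.
\]
For large $n$ we have $Q_t\leq\exp(P^m)=n^{\epsilon/4}$ and $K_{t+1}^{3\epsilon}=(1+o(1))\exp(P^t/10)$. Let
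\[
\nu\eqdf\max_{0\leq t\leq m}\ \max_{s=1,2,\ldots}\ Q_t\,s^{-\epsilon}M_t(s).
\]
Suppose that $\nu>1$, and let $(t,s)$ attain the maximum. Since $M_t(s)\leq1$ and $Q_m=1$, we have $t<m$ and $s<n^{1/4}$. Apply Lemma~\ref{lem:recursion}, and bound each $M_j(s')$ on the right by $\nu(s')^\epsilon/Q_j$. Dividing by $M_t(s)=\nu s^\epsilon/Q_t$ gives
\begin{align*}
1&\leq K_1^{3\epsilon}\big(\tfrac89+K_1^{-1/2}\big)=\tfrac89\exp(\tfrac1{10})+o(1)&&\text{if }t=0,\\
1&\leq K_{t+1}^{3\epsilon}\big(3K_t^{-1}+3\Delta K_t^{-1/2}+2K_{t+1}^{-1/2}\big)=o(1)&&\text{if }t\geq1.
\end{align*}
Both are impossible for large $n$, because $\frac89\exp(\frac1{10})<0.99$. Hence $\nu\leq1$.

Every value in a layer $t<m$ is therefore at most $1/Q_t\leq K_m^{-1/2}$. By~\eqref{eq:B2}, applied to blocks of length $K_m$, every value in layer $m$ is at most
\[
K_m^{-1}+\Delta M_{m-1}(K_m^2)\leq K_m^{-1}+\Delta K_m^{2\epsilon-1/2}\leq K_m^{-1/3}.
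\]
Thus $W(G)\geq K_m^{1/3}$.
\end{proof}

\section{Probabilistic Analysis of LP-Decoding}\label{sec:bounds}

In this section we convert the bounds of Section~\ref{sec:growth} into bounds on the word error probability. Paths show that the decoder succeeds with a margin with probability at least one half. Concentration of measure then makes failure exponentially unlikely in $W(G)$.

A \emph{tour} is a closed backtrackless path that traverses no edge twice in the same direction. As in~\cite{EH12}, let $\chi(\gamma)_v$ be the number of visits of a tour $\gamma$ to $v$, divided by $\deg(v)$. If $\gamma$ has length $\ell$, then
\begin{equation}\label{eq:chi}
\|\chi(\gamma)\|_\infty\leq1\qquad\text{and}\qquad\|\chi(\gamma)\|_1\geq\ell/(2\Delta).
\end{equation}
The next lemma is a version of the decompositions in~\cite{KLVW07,Von10,EH12}.

\begin{lemma}\label{lem:tours}
Every $\omega\in\calK(G)$ is a conical combination of vectors $\chi(\gamma)$ of tours.
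\end{lemma}

\begin{proof}
At each check node, lay out arcs of lengths $\omega_{v(e)}$ around a circle, and pair antipodal points. By~\eqref{eq:cone}, no arc exceeds half of the circle. This yields numbers $y_{ef}=y_{fe}\geq0$ with $\sum_{f\in E_c(e)}y_{ef}=\omega_{v(e)}$.

Send flow $y_{ef}$ from $e$ to $f$ through the check node. Through a variable node $v$, send flow $\omega_v/(\deg(v)-1)$ from each edge to each other edge. Every directed edge receives and emits $\omega_{v(e)}$, so this is a circulation on the set of directed edges. It decomposes into tours, and the total flow through $v$ is $\deg(v)\omega_v$.
\end{proof}

We use two standard inequalities~\cite{Tal95,Led01}. Let $f$ be convex and $1$-Lipschitz in the Euclidean norm, let $X$ have independent coordinates, and suppose that $\Pr\{f(X)\leq a\}\geq\frac12$. Then, for $u>0$, the probability that $f(X)\geq a+u$ is at most $2\exp(-u^2/4)$ if the coordinates lie in $[0,1]$, and at most $\exp(-u^2/2)$ if they are standard Gaussian.

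\begin{lemma}\label{lem:amplify}
Suppose that a cover $G$ has at most $\kappa^\ell$ cycles of length $\ell$ for every $\ell$, where $\kappa\geq1$. If the noise level is below a positive constant that depends only on $\kappa$ and $\Delta$, then $P_w(G)\leq2\exp(-W(G)/64)$.
\end{lemma}

\begin{proof}
Assume that $\calK(G)\neq\{0\}$. Let $\xi_v\eqdf1-\lambda_v$, and define
\[
f(\xi)\eqdf\max\{\langle\xi,\omega\rangle:\ \omega\in\calK(G),\ \|\omega\|_1=1\}.
\]
Decoding fails exactly when $f(\xi)\geq1$. The function $f$ is convex. It is $W(G)^{-1/2}$-Lipschitz because $\|\omega\|_2^2\leq\|\omega\|_1\|\omega\|_\infty$.

Let $\beta\eqdf\inf_{s>0}\E\exp(s(\xi_v-\frac12))$. Then $\beta\leq2p^{1/4}$ in the BSC and $\beta=\exp(-1/(8\sigma^2))$ in the BI-AWGN channel. Jensen's inequality gives $\E\exp(sx\xi_v)\leq(\E\exp(s\xi_v))^x$ for $x\in[0,1]$. By~\eqref{eq:chi} and the Chernoff bound, a tour $\gamma$ of length $\ell$ satisfies
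\[
\Pr\big\{\langle\xi,\chi(\gamma)\rangle>\tfrac12\|\chi(\gamma)\|_1\big\}\leq\beta^{\ell/(2\Delta)}.
\]
Such a tour contains a cycle of length at most $\ell$, and it can be started at a designated node of that cycle. Up to rotation, there are thus at most $\ell\kappa^\ell\Delta^\ell\leq(2\kappa\Delta)^\ell$ tours of length $\ell$.

Take the noise level so small that $2\kappa\Delta\beta^{1/(2\Delta)}\leq\frac13$, and $\sigma\leq1$ in the Gaussian case. The union bound and Lemma~\ref{lem:tours} give $\Pr\{f(\xi)\leq\frac12\}\geq\frac12$. Now apply the concentration inequality to $X=\xi/2$ with $u=\sqrt{W(G)}/4$, or to $X=\xi/\sigma$ with $u=\sqrt{W(G)}/(2\sigma)$.
\end{proof}

The covers of Lemma~\ref{lem:sparse} satisfy the hypothesis of Lemma~\ref{lem:amplify} with a constant $\kappa$. So do the covers $G_j$, since $N\Delta^\ell\leq\kappa^\ell$ for $\ell\geq\girth(G_j)$ and a suitable $\kappa$.

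We say that a bound on $P_w$ is \emph{attainable} for $H$ if it holds, at every noise level below a positive constant that depends only on $H$, for a sequence of covers whose lengths tend to infinity with bounded consecutive ratios.

\begin{theorem}[trichotomy]\label{thm:trichotomy}
Let $H$ be a base graph with single parity-check local codes and variable degrees at least two. Consider LP-decoding over the BSC or the BI-AWGN channel. Exactly one of the following cases holds. The lower bounds hold at every fixed positive noise level, as $N\to\infty$.
\begin{enumerate}
\item[(I)] Some component of $H_2$ has at least two cycles. Then every cover has $P_w\geq N^{-O(1)}$, and $P_w\leq N^{-\Omega(1)}$ is attainable.
\item[(II)] No component of $H_2$ has two cycles, and $H$ has a thin stopping set, say of order $k$. Then every cover has
\[
P_w\geq\exp\big(-e^{O((\ln N)^{k/(k+1)})}\big),
\]
and $P_w\leq\exp\big(-e^{\Omega(\sqrt{\ln N})}\big)$ is attainable.
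\item[(III)] $H$ has no thin stopping set. Then $P_w\leq\exp(-N^{\Omega(1)})$ is attainable, by explicit covers.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) The component has more variable nodes than check nodes. View the variable nodes of its preimage as edges between check nodes. The resulting multigraph has a constant average degree greater than two, and therefore has a cycle of length $O(\ln N)$~\cite{AHL02}. This cycle is the support of a codeword, and decoding fails if all its log-likelihood ratios are negative. This proves the lower bound. Lemma~\ref{lem:tours} and~\eqref{eq:chi} give $W(G_j)\geq\girth(G_j)/(2\Delta)=\Omega(\ln N)$, and Lemma~\ref{lem:amplify} gives the upper bound.

(II) Apply Theorem~\ref{thm:path}. In the BSC, take $\Lambda=1$ to get $P_w\geq p^L$. In the BI-AWGN channel, take $\Lambda=\lceil\ln N\rceil$. For large $N$, all ratios off the path are at most $\Lambda$ with probability at least $\frac12$. Hence $P_w\geq\frac12\Pr\{\lambda_v\leq-1\}^{\Lambda L}$.

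For the upper bound, let $\calV_1$ be the set of variable nodes of degree two, let $\calV_0\eqdf\calV\setminus\calV_1$, and let $\calJ_1\eqdf\calJ$. This is a layering of depth one, so Theorem~\ref{thm:layers} and Lemma~\ref{lem:amplify} apply.

(III) Combine Theorem~\ref{thm:polynomial} and Lemma~\ref{lem:amplify}.

The three cases are exhaustive. Case~(II) excludes the others by definition, and cases~(I) and~(III) have incompatible conclusions.
\end{proof}

For $m\geq1$, let $H^{(m)}$ have variable nodes $a_0,\ldots,a_m$ and check nodes $c_1,\ldots,c_m$. Join $a_0$ to $c_1$ by four edges. Join $a_t$ to $c_t$ by two edges for $1\leq t\leq m$, and join $a_t$ to $c_{t+1}$ by two edges for $1\leq t<m$.

\begin{theorem}[hierarchy]\label{thm:hierarchy}
Fix $m\geq1$. The covers of $H^{(m)}$ define even Tanner codes of rate at least $1/(m+1)$. Over the BSC or the BI-AWGN channel with a fixed positive noise level, every cover has
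\[
P_w\geq\exp\big(-e^{O((\ln N)^{m/(m+1)})}\big),
\]
and $P_w\leq\exp\big(-e^{\Omega((\ln N)^{m/(m+1)})}\big)$ is attainable. The number of worst-case bit flips that LP-decoding corrects is at most $\exp(O((\ln N)^{m/(m+1)}))$ for every cover, and it is at least $\exp(\Omega((\ln N)^{m/(m+1)}))$ for the attaining covers.
\end{theorem}

\begin{proof}
The variable degrees are two and four, and an $n$-cover has $(m+1)n$ bits and $mn$ checks.

Let $e_t$ and $e_t'$ be the two edges between $a_t$ and $c_t$. Define $\rho(e_t')\eqdf e_t$, and route every other edge at $c_t$ to $e_t'$. The only cycles of $D_\rho$ are the loops at the edges $e_t$ and $e_t'$. A directed path visits at most one loop for each $t$, and some path visits $e_1,\ldots,e_m$. All check degrees are at least four. Hence $\calV$ is thin of order $m$. Theorem~\ref{thm:trichotomy}(II), and Theorem~\ref{thm:path} with $\Lambda=1$, give the two bounds for every cover.

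The sets $\calV_t=\{a_t\}$ and $\calJ_t=\{c_t\}$ form a layering of depth $m$. Theorem~\ref{thm:layers} and Lemma~\ref{lem:amplify} give the remaining bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Repeat Multiple-Accumulate Codes}

Fix $q\geq3$ and $m\geq1$. Let layer $0$ be one node of degree $q$, and let each layer $t\geq1$ be a cycle with $q$ check nodes and $q$ variable nodes. Let every check node receive exactly one port, and let every variable node in layers $1,\ldots,m-1$ send exactly one. The covers of this base graph are repetition codes followed by $m$ interleaved stages of tail-biting accumulators.

Route each edge of a cycle onward along that cycle, and route each port clockwise. This routing has order $m$, and all check degrees equal three. Hence the bounds of Theorem~\ref{thm:hierarchy} hold for this base graph too.

The lower bound on $P_w$ and the upper bound on the number of corrected flips also hold for tail-biting codes with arbitrary interleavers. To see this, apply Section~\ref{subsec:thin} with $H=G$. Only ports are unmarked, and a directed path in $D_\rho$ contains at most $m$ consecutive ports. So the constant $A$ depends only on $q$ and $m$. For example, no interleavers let LP-decoding of a tail-biting repeat-accumulate-accumulate code correct more than $\exp(O((\ln N)^{2/3}))$ worst-case flips. For comparison, randomly interleaved repeat-accumulate-accumulate codes with $q\geq3$, in their usual form without tail-biting, have linear minimum distance~\cite{KZKC08}.

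\subsection{Punctured Codes}

In these codes one usually transmits only layer $m$, so that $\lambda_v=0$ elsewhere. Both bounds on $P_w$ survive this puncturing. The path of Theorem~\ref{thm:path} consists of nodes of degree two, and these are transmitted.

For the upper bound, sum~\eqref{eq:cone} over the ports that enter layer $t$. The total value of layer $t-1$ is then at most twice that of layer $t$. So layer $m$ carries at least a fraction $\alpha\eqdf2^{-m-1}$ of $\|\omega\|_1$. Put $\xi_v=0$ on the punctured nodes. Failure now implies $f(\xi)\geq\alpha$. The proof of Lemma~\ref{lem:amplify}, with the margin $\alpha/2$ in place of $\frac12$, gives $P_w\leq2\exp(-\alpha^2W(G)/64)$ at a sufficiently small constant noise level.

\subsection{Cycles of Degree-Two Nodes}

By the proof of Theorem~\ref{thm:path}, a thin stopping set contains a cycle of degree-two variable nodes. Hence $H$ is in case~(III) whenever $H_2$ is a forest, in agreement with the result of~\cite{PTS16} for belief propagation.

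The converse fails. Take an outer base graph with variable degrees at least three, and connect its variable nodes to the check nodes of one new accumulator cycle. If a stopping set contains an outer variable node, then every routing branches exponentially within the outer graph. The only other stopping set is the accumulator, which violates Definition~\ref{def:thin}(2). This base graph is therefore in case~(III).

\section{Conclusions}\label{sec:conclusions}

For protograph LDPC codes with variable degrees at least two, the best low-noise error probability of LP-decoding falls into three separated ranges. The inverse polynomial bound obtained from paths is the truth only in the first. Deviations of polynomial growth account for the second, in which all the exponents $m/(m+1)$ occur.

Three questions remain open. (i)~In case~(II) we determine the exponent only if the order of a thin stopping set equals the depth of a layering. We do not know whether exponents other than $m/(m+1)$ occur. (ii)~We have not optimized the noise levels, and we do not know whether the upper bounds persist up to the LP threshold. (iii)~The path-based bounds of~\cite{EH12} allow arbitrary local codes of even weight, whereas Lemma~\ref{lem:potential} relies on single parity checks. It would be interesting to extend the trichotomy to those codes.

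\end{document}
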